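\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sR}{{}^{*}\R}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Convergence of continuous-time stochastic gradient descent\\ without the Polyak--\L{}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lugosi and Nualart proved that continuous-time stochastic gradient descent converges, with positive probability, to a zero of the population risk. They assume a local Polyak--\L{}ojasiewicz inequality and two bounds on the noise. We show that for analytic, and more generally subanalytic, risks one of the noise bounds is enough, however degenerate the minima are, and we find its best constant. We also obtain the corresponding result in discrete time, and conditions for almost sure convergence from any initial point. The results apply to neural networks of any depth and width with analytic activations.
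\end{abstract}

\section{Introduction}

Neural networks are often trained by stochastic gradient descent ({\sc sgd}) with a step size that does not tend to zero. This can succeed when the model fits the data exactly, because the noise then dies out together with the loss. The usual proofs rest on the Polyak--\L{}ojasiewicz (PL) inequality, which may fail as soon as the network has one neuron more than it needs.

Let $Z$ be a random vector in $\R^d$, and let $\ell:\R^D\times\R^d\to[0,\infty)$ be a loss of class $C^2$ in its first variable. The population risk is $f(w)=\E[\ell(w,Z)]$. We suppose that $\nabla\ell(w,Z)$ has mean $\nabla f(w)$ and a finite covariance matrix $\Sigma(w)$. Given independent copies $Z_0,Z_1,\ldots$ of $Z$ and a step size $\eta>0$, {\sc sgd} is the recursion
\begin{equation}\label{sgd}
w_{k+1}=w_k-\eta\nabla\ell(w_k,Z_k).
\end{equation}
Its continuous-time model is the stochastic differential equation ({\sc sde})
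\begin{equation}\label{sde}
dw_t=-\nabla f(w_t)\,dt+\sqrt{\eta}\,\sigma(w_t)\,dB_t,
\end{equation}
where $\sigma=\Sigma^{1/2}$ and $B_t$ is a Brownian motion in $\R^D$.

Earlier results are stated in terms of the quantities
\[
A_{\min}(r,w_0)=\inf\frac{\|\nabla f\|^2}{f},\qquad
B_{\max}(r,w_0)=\sup\frac{\Tr\Sigma}{4f},\qquad
G_{\max}(r,w_0)=\sup\frac{\Tr(\Sigma\,\nabla^2f)}{2f},
\]
where the extrema are taken over the points of the closed ball $B_r(w_0)$ at which $f\neq0$. Chatterjee \cite{C22} showed that gradient flow converges to a zero of $f$ in this ball if
\begin{equation}\label{chat}
4f(w_0)<r^2A_{\min}(r,w_0).
\end{equation}
The main theorem of Lugosi and Nualart \cite{LN} extends this to \eqref{sde}. It states that if
\begin{equation}\label{old}
\begin{gathered}
\theta:=A_{\min}-\eta G_{\max}>0,\qquad \eta B_{\max}\le\frac14,\\
p_0:=\frac{2\sqrt{f(w_0)}}{r\sqrt\theta}\Big(1+\sqrt{\eta G_{\max}/\theta}+\sqrt{\eta B_{\max}}\Big)<1,
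\end{gathered}
\end{equation}
then, with probability at least $1-p_0$, the process stays in the ball and converges exponentially fast to a zero of $f$.

We prove that for a subanalytic risk no hypothesis on $A_{\min}$ or $G_{\max}$ is needed. The condition
\[
\eta B_{\max}<1
\]
alone implies convergence from every point of sufficiently small risk, with failure probability at most $f(w_0)^{\gamma/(\eta B_{\max})}$ for some $\gamma>0$. The constant $1$ cannot be increased. Thus the admissible step size does not depend on how degenerate or singular the minima are. This is not visible from the evolution of $f(w_t)$: near a degenerate minimum the It\^o correction can be of order $f$ while the dissipation $\|\nabla f\|^2$ is of smaller order.

As consequences we answer, for subanalytic risks, the two questions raised in \cite{LN}. Under \eqref{chat} the failure probability tends to zero with $\eta$. If the noise is nondegenerate away from the minima, then from any initial point the process almost surely converges to a global minimum or escapes to infinity, and a Lyapunov condition excludes escape.

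Section \ref{sec:prel} contains the assumptions and the deterministic result on which the proofs rest. The convergence theorems are stated in Section \ref{sec:main} and compared with other work in Section \ref{sec:lit}. Section \ref{sec:app} treats neural networks. The proofs are given in Section \ref{sec:proofs}.

\section{Preliminaries and assumptions}\label{sec:prel}

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\cS=\{w:f(w)=0\}$. The symbols $\P_x$ and $\E_x$ refer to the process started at $x$. The generator of \eqref{sde} is
\[
\cL V=-\langle\nabla f,\nabla V\rangle+\frac\eta2\Tr(\Sigma\,\nabla^2V).
\]
If $w\in\cS$, then $\ell(w,Z)=0$ and hence $\nabla\ell(w,Z)=0$ almost surely. So $\nabla f$ and $\Sigma$ vanish on $\cS$. We set $B_{\max}(r,w_0)=0$ if $B_r(w_0)\subset\cS$.

\subsection{Assumptions}

The first assumption is the one made in \cite{LN}.

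\begin{assumption}\label{a1}
The maps $\nabla f$ and $\sigma$ are locally Lipschitz.
\end{assumption}

Under it, \eqref{sde} has a unique solution up to an explosion time $T$. The solution is a strong Markov process, and it is absorbed on $\cS$. Since $f\ge0$, the assumption also gives $\|\nabla f\|\le C\sqrt f$ on each compact set, so that $\sqrt f$ is locally Lipschitz. We let $\tau_r=\inf\{t:w_t\notin B_r(w_0)\}$ and define the events
\[
\cC_\gamma=\big\{T=\infty\text{ and }\|w_t-x^*\|=O(t^{-\gamma})\text{ for some }x^*\in\cS\big\},
\qquad \cC=\bigcup_{\gamma>0}\cC_\gamma .
\]

\begin{assumption}\label{a2}
The graph of $f$ is a subanalytic subset of $\R^{D+1}$.
\end{assumption}

Real-analytic functions and semialgebraic functions satisfy Assumption \ref{a2}. We use it only through the uniformization theorem \cite[Theorem 0.1]{BM}: a compact subanalytic set is the image of a compact real-analytic manifold under an analytic map.

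\subsection{Preliminaries on ultrapowers and touching paraboloids}

If $f$ is a quadratic form, Euler's identity $\langle w,\nabla f(w)\rangle=2f(w)$ gives $\cL\|w\|^2\le-4(1-\eta B_{\max})f$. We need a substitute for this identity at an arbitrary singularity. We find one in a larger field.

Fix a sequence $\rho=(\rho_n)$ in $(0,1)$ with $\rho_n\to0$, and a nonprincipal ultrafilter $\mathcal U$ on the positive integers. Let $\sR$ be the field of real sequences modulo equality for $\mathcal U$-almost all $n$. Functions, and sequences of functions, act term by term. An inequality in $\sR$ means that it holds for $\mathcal U$-almost all $n$. For $z\in\sR^m$ define its \emph{order}
\[
\nu(z)=\lim_{\mathcal U}\frac{\log\|z_n\|}{\log\rho_n}\in[-\infty,\infty].
\]
Nonzero real constants have order $0$. For elements of order greater than $-\infty$,
\[
\nu(z+z')\ge\min\{\nu(z),\nu(z')\},\qquad \nu(\langle z,z'\rangle)\ge\nu(z)+\nu(z'),
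\]
and $\nu(z)>\nu(z')$ implies $\lim_{\mathcal U}\|z_n\|/\|z_n'\|=0$. We call $z$ \emph{bounded} if $\|z\|\le C$ for a real $C$.

The quotient $\mathbb K=\{z\in\sR:\nu(z)>-\infty\}/\{z:\nu(z)=\infty\}$ is Robinson's field of asymptotic numbers, and $\nu$ is a valuation on it with value group $\R$. We identify elements of $\mathbb K$ with arbitrary representatives. This does not affect any order.

\begin{lemma}\label{lem:der}
Suppose that Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item[(a)] Let $\lambda_1<\lambda_2<\cdots$ be real, and let $z^k\in\sR^m$ satisfy $\nu(z^{k+1}-z^k)\ge\lambda_k$ for all $k$. Then some $z$ satisfies $\nu(z-z^k)\ge\lambda_k$ for all $k$.
\item[(b)] There is an additive map $\partial:\mathbb K\to\mathbb K$, applied to vectors coordinatewise, such that $\nu(\partial z)\ge\nu(z)$,
\begin{equation}\label{euler}
\nu(\partial z-\lambda z)>\lambda\qquad\text{whenever }\lambda\in\R\text{ and }\nu(z)\ge\lambda,
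\end{equation}
and
\begin{equation}\label{chain}
\partial(f(y))=\langle\partial y,\nabla f(y)\rangle\qquad\text{for all bounded }y\in\sR^D.
\end{equation}
\end{enumerate}
\end{lemma}

By \eqref{euler} and \eqref{chain}, the vector field $y\mapsto\partial y$ satisfies Euler's identity to leading order, with degree $\nu(f(y))$. By \eqref{euler}, on each ball of radius $\rho^\lambda$ it is close to the gradient of a paraboloid with Hessian $\lambda I$. These two facts lead to the following statement about ordinary real functions.

\begin{proposition}\label{prop:touch}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $K\subset\R^D$ be compact and $\delta\in(0,1)$. There is $\alpha\in(0,1)$ such that, for every $\rho\in(0,\alpha]$ and every $a\in K$ with $f(a)\le\rho$, some radius $R\in(0,\rho^\alpha]$ has the following property. Put
\[
Q(x)=\|x-a\|^2,\qquad F=\{x\in B_R(a):f(x)\ge\rho^2\}.
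\]
If $u:\R^D\to[0,R^2]$ is upper semicontinuous, $u\le Q$ outside $F$, and $u(a)\ge\rho^\alpha R^2$, then there are $y\in F$, $\xi\in\R^D$ and $\Lambda\ge1$ such that
\begin{align}
u(x)&\le u(y)+\langle\xi,x-y\rangle+\Lambda\|x-y\|^2\quad\text{for all }x\in\R^D,\label{t1}\\
\langle\xi,\nabla f(y)\rangle&\ge4(1-\delta)\Lambda f(y),\label{t2}\\
u(y)&\ge\tfrac12\rho^\alpha R^2+\max\{Q(y),\|\xi\|^2/4\}.\label{t3}
\end{align}
\end{proposition}

\section{Convergence of the continuous-time {\sc sgd}}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $K\subset\R^D$ be compact and $\kappa\in(0,1)$. There are $\gamma>0$ and $\epsilon_0\in(0,1)$, depending only on $f$, $K$ and $\kappa$, with the following property. If $B_r(w_0)\subset K$, $f(w_0)\le\min\{\epsilon_0,r^{1/\gamma}\}$, and
\begin{equation}\label{cond}
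\eta B_{\max}(r,w_0)\le\kappa,
\end{equation}
then the solution of \eqref{sde} satisfies
\[
\P_{w_0}\big(\{\tau_r=\infty\}\cap\cC_\gamma\big)\ge1-p,
\qquad p=f(w_0)^{\gamma/(\eta B_{\max}(r,w_0))}.
\]
Here $p=0$ if $B_{\max}(r,w_0)=0$.
\end{theorem}

Apart from Assumption \ref{a1}, the proof uses only the trace of $\Sigma$. The noise may point in any direction, including the flat directions of $f$. The method also applies to the algorithm itself.

\begin{theorem}\label{thm:disc}
In the setting of Theorem \ref{thm:main}, replace \eqref{cond} by
\begin{equation}\label{cond2}
\eta\,\E\|\nabla\ell(w,Z)\|^2\le4\kappa f(w)\qquad\text{for all }w\in B_r(w_0).
\end{equation}
Then, with probability at least $1-f(w_0)^\gamma$, the iterates \eqref{sgd} stay in $B_r(w_0)$ and $\|w_k-x^*\|=O(k^{-\gamma})$ for some $x^*\in\cS$.
\end{theorem}

When $\eta$ is small, the initial risk need not be small.

\begin{corollary}\label{cor:flow}
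Suppose that Assumptions \ref{a1} and \ref{a2} hold, that the gradient flow $y_t$ started at $w_0$ converges to $\bar w\in\cS$, and that $B_{\max}(s,\bar w)<\infty$ for some $s>0$. For every $\varepsilon>0$ there are $c,\eta_0>0$ such that, for $\eta\le\eta_0$, the solution of \eqref{sde} satisfies
\[
\P_{w_0}\Big(\cC\cap\Big\{\sup_{t\ge0}\|w_t-y_t\|\le\varepsilon\Big\}\Big)\ge1-e^{-c/\eta}.
\]
In particular, if \eqref{chat} holds and $B_{\max}(r,w_0)<\infty$, then $\P_{w_0}(\{\tau_r=\infty\}\cap\cC)\ge1-e^{-c/\eta}$ for some $c>0$ and all small $\eta$.
\end{corollary}

The last result concerns arbitrary initial points. Let
\[
\cS_\eta=\{x\in\cS:\eta B_{\max}(r,x)<1\text{ for some }r>0\}.
\]

\begin{theorem}\label{thm:as}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and start \eqref{sde} at any $w_0\in\R^D$.
\begin{enumerate}
\item[(a)] Almost surely, if $w_t$ has an accumulation point in $\cS_\eta$ as $t\uparrow T$, then $\cC$ occurs.
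\item[(b)] Suppose that $\cS_\eta=\cS\neq\emptyset$ and that $\Sigma$ is positive definite outside $\cS$. Then, almost surely, either $\cC$ occurs or $\|w_t\|\to\infty$ as $t\uparrow T$.
\item[(c)] Suppose in addition that some $C^2$ function $V\ge0$ tends to infinity at infinity and satisfies $\cL V\le0$ outside a ball. Then $\P_{w_0}(\cC)=1$.
\end{enumerate}
\end{theorem}

For example, $V=\|w\|^2$ can be used in (c) if $\eta\Tr\Sigma(w)\le2\langle w,\nabla f(w)\rangle$ for large $\|w\|$.

\begin{remark}[On \cite{LN}]
Theorem \ref{thm:main} removes the first condition in \eqref{old} and relaxes the second to $\eta B_{\max}<1$. Its bound $p$ tends to zero with $\eta$, whereas $p_0$ does not. The price is Assumption \ref{a2}, and the fact that $\gamma$ and $\epsilon_0$ come from a compactness argument and are not explicit. Where \eqref{old} holds, the theorem of \cite{LN} gives explicit constants and an exponential rate, also for risks that are not subanalytic.
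\end{remark}

\begin{remark}[On sharpness]
Let $\ell(w,Z)=\langle w,Z\rangle^2$ with $Z$ standard Gaussian in $\R^D$. Then $f=\|w\|^2$, $\Sigma=4(\|w\|^2I+ww^\top)$ and $B_{\max}=D+1$. By It\^o's formula, $\log f(w_t)$ is a Brownian motion with drift $4(\eta(D-3)-1)$ and variance $32\eta$ per unit time. If $D>3$ and $\eta B_{\max}>(D+1)/(D-3)$, the process therefore diverges almost surely from every $w_0\ne0$. Taking $D$ large shows that Theorem \ref{thm:main} is false for every $\kappa>1$. Theorem \ref{thm:disc} is false already for $\kappa=1$, as $\ell(w,Z)=w^2$ with $\eta=1$ shows.

If $\eta(D-3)<1$ and $f(w_0)<1$, the process above reaches the unit sphere with probability $f(w_0)^{(1-\eta(D-3))/(4\eta)}$. So $p$ has the right form, up to the value of $\gamma$.

The noiseless examples $f(w)=w^{2m}$ show that the rate of convergence can be an arbitrarily small power of $t$. Finally, Assumption \ref{a2} cannot be replaced by smoothness: $e^{-1/w^2}(2+\sin w^{-3})$ has critical points of positive value accumulating at $0$.
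\end{remark}

\begin{remark}[On probability-one convergence]
Lugosi and Nualart suggested that almost sure convergence should hold when $\|\nabla f\|\to\infty$ at infinity and the noise is nondegenerate away from $\cS$. This growth condition cannot replace the function $V$ in Theorem \ref{thm:as}(c), however small $\eta$ is.

Let $Z$ be uniform on the unit sphere of $\R^D$, $D\ge16$, and let $\ell(w,Z)=\langle w,Z\rangle^2+\langle w,Z\rangle^4$. Then $f$ is a strongly convex radial polynomial, and $\cS_\eta=\cS=\{0\}$ for $\eta<1$. For $w,e\ne0$, the function $z\mapsto\langle e,\nabla\ell(w,z)\rangle$ is continuous and nonconstant on the sphere, so $\Sigma(w)$ is positive definite. Write $m_k$ for the $k$th moment of a coordinate of $Z$. Then $3m_8=21m_6/(D+6)<m_6$, and
\[
\|w\|^3\,\cL\|w\|^{-1}
=\langle w,\nabla f\rangle-\frac\eta2\Big(\Tr\Sigma-3\frac{w^\top\Sigma w}{\|w\|^2}\Big)
\le-8\eta(m_6-3m_8)\|w\|^6+O(\|w\|^4).
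\]
This is negative outside some ball $B_M(0)$. By optional stopping, the process started outside this ball ever enters it with probability at most $M/\|w_0\|$.
\end{remark}

\section{Related literature}\label{sec:lit}

The closest results are those of Chatterjee \cite{C22} and Lugosi and Nualart \cite{LN} described above. An and Lu \cite{AL} prove convergence of discrete {\sc sgd} under \eqref{chat}, with noise variance bounded by a multiple of $f$ and a lower bound on $f$ near the boundary of the ball.

Kassing and Kruse \cite{KK} obtain optimal linear rates for discrete {\sc sgd} near a minimum at which the PL inequality holds. If the gradient is $L$-Lipschitz and the noise variance is at most $sf$, they allow all $\eta<2/(L+s/2)$. In that situation $\E\|\nabla\ell\|^2\le(2L+s)f$ near the minimum, so these step sizes satisfy \eqref{cond2}. Theorem \ref{thm:disc} thus gives convergence for the same step sizes, with subanalyticity in place of the PL inequality.

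Wojtowytsch \cite{W1,W2} studies noise that scales with the loss. In discrete time he proves almost sure global convergence when the PL inequality holds where $f$ is small and where it is large, and the noise is sufficiently spread out. The idea that repeated visits turn local convergence into almost sure convergence appears there and in the discussion in \cite{LN}. We use it to deduce Theorem \ref{thm:as} from Theorem \ref{thm:main}.

Degenerate minima are usually handled through \L{}ojasiewicz's gradient inequality with a general exponent; see Tadi\'c \cite{T}, Dereich and Kassing \cite{DK}, and W\k{e}grzyn \cite{We}. These works concern decreasing step sizes. Here the step size is fixed, and the decay of the noise is part of what has to be proved.

Several of our tools come from other fields. Lemma \ref{lem:der}(a) is the spherical completeness of Robinson's field, due to Luxemburg \cite{Lux}. The representation of this field by power series is also known; see Todorov and Wolf \cite{TW}. We combine it with a theorem of van den Dries and Lewenberg \cite{DL} to get \eqref{chain}. Halupczok and Yin \cite{HY} used valued fields to study the Lipschitz geometry of singular sets. Testing a value function against paraboloids is the basic device of viscosity solutions \cite{CIL}. The proof of Proposition \ref{prop:touch} borrows from the variational principle of Borwein and Preiss \cite{BP} and from the ultrametric fixed point theorem of Prie\ss-Crampe \cite{PC}.

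\section{Application to deep neural networks}\label{sec:app}

Consider a feedforward network of any depth $L$ and any widths,
\[
\beta(w,x)=W_L\,v_{L-1}\big(\cdots v_1(W_1x+b_1)\cdots\big)+b_L\in\R,
\qquad w=(W_1,b_1,\ldots,W_L,b_L),
\]
with data $Z=(X,Y)$ and loss $\ell(w,Z)=(\beta(w,X)-Y)^2$.

\begin{assumption}\label{a3}
The activations $v_1,\ldots,v_{L-1}$ are real analytic on $\R$, the input $X$ has compact support $\mathcal X$, and $Y=\beta(w^*,X)$ for some $w^*$.
\end{assumption}

This covers the sigmoid, hyperbolic tangent, softplus and GELU activations. Put
\[
\Gamma(w)=\max_{x\in\mathcal X}\|\nabla_w\beta(w,x)\|^2 .
\]

\begin{theorem}\label{thm:nn}
Suppose that Assumption \ref{a3} holds. Let $\bar w$ be any global minimum of $f$, and let $\eta\Gamma(\bar w)<1$. Then $\bar w\in\cS_\eta$, and there is $\gamma>0$ with the following property. For every $r>0$ and all $w_0$ close enough to $\bar w$, each of the processes \eqref{sgd} and \eqref{sde} stays in $B_r(w_0)$ and converges to a global minimum at a polynomial rate, with probability at least $1-f(w_0)^\gamma$.

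Moreover, Corollary \ref{cor:flow} applies to every $w_0$ from which gradient flow converges to a global minimum.
\end{theorem}

\begin{remark}[On the PL condition]
The PL inequality fails in very small networks. Let $X$ be uniform on $[-1,1]$, $Y=2\tanh X$, and
\[
\beta(w,x)=a_1\tanh(u_1x+c_1)+a_2\tanh(u_2x+c_2)+c_0 .
\]
Let $\bar w$ be the minimum with $a_j=u_j=1$ and zero biases. Let $w(s)$ be obtained from it by setting $u_1=1+s$ and $u_2=1-s$. Then $f(w(s))=O(s^4)$.

At a zero of $f$ close to $\bar w$, the meromorphic functions $\beta(w,\cdot)$ and $2\tanh$ coincide. The $j$th neuron has a pole at $(i\pi/2-c_j)/u_j$. All residues are positive, so poles cannot cancel, and hence $u_j=1$ and $c_j=0$ for $j=1,2$. Thus $w(s)$ is at distance at least $|s|$ from $\cS$ for small $s$. If $A_{\min}(r,\bar w)$ were positive, Chatterjee's theorem would give a zero within distance $O(s^2)$ of $w(s)$. Therefore $A_{\min}(r,\bar w)=0$ for every $r>0$.

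In particular, the lower bound on $\|\nabla f\|^2/f$ stated for networks in \cite{LN} does not hold for this population risk. Theorem \ref{thm:nn} does not use such a bound, and it applies at $\bar w$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:der}]
(a) The sets
\[
A^j=\{z:\|z-z^k\|\le\rho^{\lambda_k-1/j}\text{ for all }k\le j\}
\]
decrease, and $z^j\in A^j$. They are internal, that is, defined term by term. By the countable saturation of ultrapowers, a decreasing sequence of nonempty internal sets has a common point. Any common point has the required property.

(b) \emph{Step 1: a field of coefficients.} Let $\R_{\rm an}$ be the ordered real field together with the restrictions to $[-1,1]^m$ of all functions analytic near this cube. This structure is o-minimal, and every continuous function $\R\to\R$ definable in it is bounded by a polynomial \cite{vdD}. Hence $\mathcal O=\{z\in\sR:\nu(z)\ge0\}$ is a convex subring closed under all such functions. In the terminology of \cite{DL}, it is $T$-convex.

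By Zorn's lemma there is an elementary substructure $\mathbf k\supset\R$ of $\sR_{\rm an}$ which is maximal among those contained in $\mathcal O$. By \cite[Theorem 2.12]{DL}, such a maximal substructure of a $T$-convex ring maps isomorphically onto its residue field. Thus $\mathbf k$ is a field closed under restricted analytic functions, its nonzero elements have order $0$, and every element of $\mathcal O$ has the form $c+z$ with $c\in\mathbf k$ and $\nu(z)>0$.

\emph{Step 2: the map $\partial$.} Let $\mathbf k((t^\R))$ be the Hahn field of series $\sum_sc_st^s$ with coefficients in $\mathbf k$ and well-ordered support in $\R$. Its valuation is the least exponent. The map $\rho^s\mapsto t^s$ identifies the valued subfield $\mathbf k(\rho^s:s\in\R)$ of $\mathbb K$ with a valued subfield of the Hahn field.

Both $\mathbb K$ and the Hahn field are immediate extensions of this subfield, meaning that they have the same value group and residue field as it does. Both are spherically complete, the first by (a), and so they are maximal. Kaplansky's theorem \cite{Kap} states that a valued field of residue characteristic zero has only one maximal immediate extension, up to isomorphism over that field. We may therefore identify $\mathbb K$ with $\mathbf k((t^\R))$ and define
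\[
\partial\sum_sc_st^s=\sum_ss\,c_st^s .
\]
This is a derivation which vanishes on $\mathbf k$ and does not decrease orders. If $\nu(z)\ge\lambda$, the support of $\partial z-\lambda z$ is a well-ordered subset of $(\lambda,\infty)$. This proves \eqref{euler}.

\emph{Step 3: the chain rule.} Let $h$ be analytic near $[-1,1]^m$, and let $x\in\sR^m$ have coordinates between $-1/2$ and $1/2$. Write $x=c+z$ with $c\in\mathbf k^m$ and $\nu(z)>0$. The Taylor polynomial $P_N$ of $h(c+\cdot)$ of degree $N$ has coefficients in $\mathbf k$, so $\partial(P_N(z))=\langle\partial x,\nabla P_N(z)\rangle$. By Taylor's theorem, $h(x)-P_N(z)$ and $\nabla h(x)-\nabla P_N(z)$ have order at least $N\nu(z)$. Since $N$ is arbitrary,
\begin{equation}\label{chain0}
\partial(h(x))=\langle\partial x,\nabla h(x)\rangle\quad\text{in }\mathbb K.
\end{equation}

Now let $y$ be bounded, and take a real closed ball that contains it. Apply the uniformization theorem to the graph of $f$ over this ball, and cover the resulting manifold by finitely many charts. We obtain finitely many maps $g$ into $\R^D$ such that $g$ and $f\circ g$ are analytic near $[-1,1]^m$, and the sets $g([-1/2,1/2]^m)$ cover the ball. Since there are finitely many, $y=g(x)$ for one of them and some $x$ as above. Applying \eqref{chain0} to $f\circ g$ and to the coordinates of $g$ gives
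\[
\partial(f(y))=\langle Dg(x)\,\partial x,\nabla f(y)\rangle=\langle\partial y,\nabla f(y)\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:touch}]
Suppose that the statement fails for $\alpha=1/n$, for every $n\ge2$. Then there are $\rho_n\le1/n$ and $a_n\in K$ with $f(a_n)\le\rho_n$ for which no radius in $(0,\rho_n^{1/n}]$ has the stated property. Apply Lemma \ref{lem:der} with $\rho=(\rho_n)$, and put $a=(a_n)$.

By \eqref{euler} with $\lambda=0$ we have $\nu(\partial a)>0$. Fix a real number $\lambda_0$ with
\[
0<\lambda_0<\min\{\nu(\partial a),1/2\},
\]
and let $R_n=\rho_n^{\lambda_0}$. For large $n$ we have $R_n\le\rho_n^{1/n}$. So there is a function $u_n$ which satisfies the hypotheses for this radius but admits no triple $(y,\xi,\Lambda)$. From now on $R,Q,F,u$ denote the corresponding sequences. Let $m=(\rho_n^{1/n}R_n^2)$, so that
\[
u(a)\ge m,\qquad\nu(m)=2\lambda_0 .
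\]

A \emph{contact} is a triple $(\lambda,y,\zeta)$, with $\lambda\ge\lambda_0$ real and $y,\zeta\in\sR^D$, $y$ bounded, such that
\begin{align}
&\tfrac{\lambda_0}2u(x)\le\tfrac{\lambda_0}2u(y)+\langle\zeta,x-y\rangle+\tfrac\lambda2\|x-y\|^2\quad\text{for all }x\in\sR^D,\label{c1}\\
&\nu(\zeta-\partial y)>\lambda,\label{c2}\\
&\nu(f(y))\ge2\lambda.\label{c3}
\end{align}
Write $(\lambda,y,\zeta)\prec(\lambda',y',\zeta')$ if $\lambda<\lambda'$ and $\nu(y'-y)>\lambda$. This is a strict partial order. We will show that a maximal contact yields the triple that was assumed not to exist.

\emph{Step 1: a first contact.} Let $y^0$ maximize $u-Q$. It exists term by term, because each $u_n$ is bounded and upper semicontinuous. We have
\begin{equation}\label{gap}
u(y^0)-Q(y^0)\ge u(a)\ge m>0.
\end{equation}
Hence $y^0\in F$ and $\nu(y^0-a)\ge\lambda_0$. Put $\zeta^0=\lambda_0(y^0-a)$. Then \eqref{c1} holds for $(\lambda_0,y^0,\zeta^0)$ by maximality. Condition \eqref{c2} follows from \eqref{euler} and the choice of $\lambda_0$, since
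\[
\zeta^0-\partial y^0=\big[\lambda_0(y^0-a)-\partial(y^0-a)\big]-\partial a .
\]
Condition \eqref{c3} follows from $\sqrt{f(y^0)}\le\sqrt\rho+CR$. Let $\mathcal P$ consist of this contact and all larger ones.

\emph{Step 2: contacts in $\mathcal P$ lie in $F$.} Let $(\lambda,y,\zeta)\in\mathcal P$. Then $\nu(y-y^0)>\lambda_0$. Also $\nu(\zeta-\zeta^0)>\lambda_0$, because
\[
\zeta-\zeta^0=(\zeta-\partial y)+\partial(y-y^0)+(\partial y^0-\zeta^0).
\]
Since $y^0-a$ and $\zeta^0$ have order at least $\lambda_0$, the three quantities
\[
Q(y)-Q(y^0),\qquad \frac{\|\zeta\|^2}{\lambda_0^2}-Q(y^0),\qquad
\langle\zeta,y^0-y\rangle+\frac\lambda2\|y^0-y\|^2
\]
have order greater than $2\lambda_0=\nu(m)$. So \eqref{c1} at $x=y^0$, together with \eqref{gap}, gives
\begin{equation}\label{gap2}
u(y)\ge\frac m2+\max\Big\{Q(y),\frac{\|\zeta\|^2}{\lambda_0^2}\Big\}.
\end{equation}
In particular $y\in F$. Thus $f(y)\ge\rho^2$, and \eqref{c3} shows that $\lambda\le1$.

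\emph{Step 3: chains have upper bounds.} Consider a nonempty chain in $\mathcal P$ with no largest element. It has a cofinal sequence $(\lambda_k,y^k,\zeta^k)_{k\ge1}$ with $\lambda_k$ strictly increasing to some $\lambda\le1$. By Lemma \ref{lem:der}(a) there is $z$ with $\nu(z-y^k)\ge\lambda_k$ for all $k$. Passing through $y^{k+1}$ shows that in fact $\nu(z-y^k)>\lambda_k$. Define
\[
P(x)=\langle\partial z,x-z\rangle+\frac\lambda2\|x-z\|^2 .
\]
Let $y$ maximize $\frac{\lambda_0}2u-P$, again term by term, and put $\zeta=\nabla P(y)$. Then \eqref{c1} holds for $(\lambda,y,\zeta)$.

By maximality of $y$, and by \eqref{c1} for the $k$th contact,
\[
P(y)-P(y^k)\le\frac{\lambda_0}2\big(u(y)-u(y^k)\big)\le\langle\zeta^k,y-y^k\rangle+\frac{\lambda_k}2\|y-y^k\|^2 .
\]
Expanding $P$ at $y^k$, we obtain
\[
\frac{\lambda-\lambda_k}2\,\|y-y^k\|\le\|\zeta^k-\nabla P(y^k)\|
=\big\|(\zeta^k-\partial y^k)+\partial(y^k-z)-\lambda(y^k-z)\big\| .
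\]
The right side has order greater than $\lambda_k$, and $\lambda-\lambda_k$ is a positive real number. Hence $\nu(y-y^k)>\lambda_k$ for every $k$.

It follows that $y$ is bounded and that $\nu(y-z)\ge\lambda$. Since $\zeta-\partial y=\lambda(y-z)-\partial(y-z)$, property \eqref{euler} gives \eqref{c2}. The bound $\sqrt{f(y)}\le\sqrt{f(y^k)}+C\|y-y^k\|$ gives $\nu(f(y))\ge2\lambda_k$ for all $k$, and hence \eqref{c3}. So $(\lambda,y,\zeta)$ is a contact larger than every element of the chain.

\emph{Step 4: a maximal contact.} By Zorn's lemma, $\mathcal P$ has a maximal element $(\lambda,y,\zeta)$. It satisfies $\nu(f(y))=2\lambda$, since otherwise $(\lambda',y,\zeta)$ would be a contact for some $\lambda'$ slightly larger than $\lambda$. By \eqref{chain},
\[
\langle\zeta,\nabla f(y)\rangle-2\lambda f(y)
=\langle\zeta-\partial y,\nabla f(y)\rangle+\big[\partial(f(y))-2\lambda f(y)\big]\quad\text{in }\mathbb K .
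\]
Both terms on the right have order greater than $2\lambda=\nu(f(y))$. For the first, use \eqref{c2} and $\|\nabla f\|\le C\sqrt f$. For the second, use \eqref{euler}. Therefore
\begin{equation}\label{drift}
\langle\zeta,\nabla f(y)\rangle\ge2(1-\delta)\lambda f(y).
\end{equation}
Put $\xi=2\zeta/\lambda_0$ and $\Lambda=\lambda/\lambda_0$. By \eqref{c1}, \eqref{drift} and \eqref{gap2}, for $\mathcal U$-almost all $n$ we have $y_n\in F_n$, and $(y_n,\xi_n,\Lambda)$ satisfies \eqref{t1}--\eqref{t3} for $u_n$ with $\alpha=1/n$. This contradicts the choice of $u_n$.
\end{proof}

The rest of the paper uses real numbers only. The next lemma says that the risk falls from $\rho$ to $\rho^2$ before the process has moved far. To treat \eqref{sgd} and \eqref{sde} together, we assign the time $k\eta$ to the $k$th iterate of \eqref{sgd}.

\begin{lemma}\label{lem:level}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. Let $K$ be compact, $\kappa\in(0,1)$ and $\delta=(1-\kappa)/2$, and take $\alpha$ from Proposition \ref{prop:touch}. Let $0<\rho\le\min\{\alpha,\delta\}$, and let $a\in K$ satisfy $f(a)\le\rho$. Consider one of the following:
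\begin{enumerate}
\item[(i)] the process \eqref{sde}, and a real $q\ge1$ with $(2q-1)\eta B_{\max}(\rho^\alpha,a)\le\kappa$;
\item[(ii)] the process \eqref{sgd}, with the inequality \eqref{cond2} holding on $B_{\rho^\alpha}(a)$, and $q=1$.
\end{enumerate}
Let $H$ be the first time at which $f(w_t)\le\rho^2$. Let $E$ be the event that $H<\infty$ and $w_t\in B_{\rho^\alpha}(a)$ for all $t\le H$. Then
\[
\P_a(E^c)\le\rho^{\alpha q},\qquad\P_a(H>\rho^{-3})\le2\rho^\alpha .
\]
\end{lemma}

\begin{proof}
Take $R$, $Q$ and $F$ from Proposition \ref{prop:touch}. Let $S$ be the first time at which the process is outside the open set
\[
O=\{x:\|x-a\|<R,\ f(x)>\rho^2\}\subset F.
\]
Put $G=\min\{Q,R^2\}$ and $\mu=\rho^{3q}$, and define
\[
U(x)=\E_x\big[(1-e^{-\mu S})R^{2q}+e^{-\mu S}G(w_S)^q\big],
\]
where the integrand is $R^{2q}$ if $S=\infty$. Then $0\le U\le R^{2q}$, and $U=G^q$ outside $O$. We claim that
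\begin{equation}\label{claim}
U(a)<\rho^{\alpha q}R^{2q}.
\end{equation}

The claim implies the lemma. Indeed, if $S<\infty$ and $\|w_S-a\|<R$, then $H=S$ and $E$ occurs. In all other cases the integrand equals $R^{2q}$. This gives the first bound. The hypotheses remain true with $q=1$, and then the integrand is at least $R^2/2$ on $\{H>\rho^{-3}\}$. This gives the second bound.

Suppose that \eqref{claim} fails. The upper semicontinuous envelope $u$ of $U^{1/q}$ then satisfies the hypotheses of Proposition \ref{prop:touch}, because $F$ is closed. Let $(y,\xi,\Lambda)$ be the resulting triple, and let $\varphi(x)$ be the right side of \eqref{t1}. Then $U\le\varphi^q$ everywhere, and there are $x_j\to y$ with $U(x_j)\to\varphi(y)^q$. By \eqref{t3},
\begin{equation}\label{phi}
\varphi(y)>G(y),\qquad\varphi(y)\ge\rho^3R^2,\qquad\|\xi\|^2\le4\varphi(y).
\end{equation}

\emph{Case (i).} Let $\psi=\varphi^q$. At the point $y$, by \eqref{t2}, \eqref{phi} and $\Lambda\ge1$,
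\begin{align*}
\frac{\cL\psi}{q\varphi^{q-1}}
&=-\langle\xi,\nabla f\rangle+\eta\Lambda\Tr\Sigma+\frac{\eta(q-1)}{2\varphi}\,\xi^\top\Sigma\xi\\
&\le-4(1-\delta)\Lambda f+(2q-1)\eta\Lambda\Tr\Sigma
\;\le\;-4(1-\delta-\kappa)\Lambda f\;\le\;-4\delta\rho^2 .
\end{align*}
On the other hand, $\mu R^{2q}=(\rho^3R^2)^q\le\delta\rho^2\varphi(y)^{q-1}$. By continuity there are $c>0$ and a closed ball $N$ centered at $y$ on which
\[
\cL\psi+\mu R^{2q}\le-c\qquad\text{and}\qquad\psi\ge G^q+c .
\]
Let $S'$ be the minimum of $1$ and the exit time from $N$, and let $S''=\min\{S,S'\}$. For $x\in N$, the strong Markov property and Dynkin's formula give
\begin{align*}
U(x)&\le\E_x\big[\mu R^{2q}S''+U(w_{S''})\big]
\le\E_x\big[\mu R^{2q}S''+\psi(w_{S''})-c\mathbf 1_{\{S\le S'\}}\big]\\
&\le\psi(x)-c\,\E_x\big[S''+\mathbf 1_{\{S\le S'\}}\big]
\le\psi(x)-c\,\E_x[S'] .
\end{align*}
The coefficients of \eqref{sde} are bounded on $N$, so $\E_x[S']$ is bounded away from zero for $x$ near $y$. This contradicts $U(x_j)\to\psi(y)$.

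\emph{Case (ii).} Since $\varphi(y)>G(y)$, we have $x_j\in O$ for large $j$. For $x\in O$, conditioning on the first step gives
\begin{align*}
U(x)&\le\mu\eta R^2+\E\,\varphi\big(x-\eta\nabla\ell(x,Z)\big)\\
&\le\mu\eta R^2+\varphi(x)-\eta\langle\nabla\varphi(x),\nabla f(x)\rangle+4\kappa\eta\Lambda f(x).
\end{align*}
Take $x=x_j$, let $j\to\infty$, and use \eqref{t2}. We get $0\le\rho^3R^2-4\delta\rho^2$, which is false.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:disc}]
We may assume that $\kappa\ge1/2$ and $f(w_0)>0$. With $\alpha$ and $\delta$ as in Lemma \ref{lem:level}, put
\[
\epsilon_0=\min\{\alpha,\delta,4^{-1/\alpha}\},\qquad\gamma=\alpha/8,\qquad\rho_j=f(w_0)^{2^j}\quad(j\ge0).
\]
For $s\ge\alpha$ we have
\begin{equation}\label{sum}
\sum_{i\ge j}\rho_i^s\le2\rho_j^s\le\rho_j^{s/2}.
\end{equation}
For \eqref{sgd}, take $q=1$. For \eqref{sde}, define $q$ by $(2q-1)\eta B_{\max}(r,w_0)=\kappa$. Then $q\ge1$ and $q\ge1/(4\eta B_{\max}(r,w_0))$. If $B_{\max}(r,w_0)=0$, take $q$ arbitrarily large.

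Let $H_j$ be the first time at which $f(w_t)\le\rho_j$, so that $H_0=0$. Let $E_j$ be the event that, for every $i<j$, the time $H_{i+1}$ is finite and $\|w_t-w_{H_i}\|\le\rho_i^\alpha$ on $[H_i,H_{i+1}]$. By \eqref{sum}, $\sum_i\rho_i^\alpha\le\rho_0^\gamma\le r$. So on $E_j$ the ball of radius $\rho_j^\alpha$ about $w_{H_j}$ lies in $B_r(w_0)$. The strong Markov property and Lemma \ref{lem:level} yield
\begin{equation}\label{steps}
\P(E_j\setminus E_{j+1})\le\rho_j^{\alpha q},\qquad
\P\big(E_j\cap\{H_{j+1}-H_j>\rho_j^{-3}\}\big)\le2\rho_j^\alpha .
\end{equation}
By \eqref{sum}, the event $E_\infty=\bigcap_jE_j$ has probability at least $1-\rho_0^{\alpha q/2}$. This is at least the value claimed in each theorem.

On $E_\infty$ the process stays in $B_r(w_0)$ up to every $H_j$, and $w_{H_j}$ converges to some $x^*\in\cS\cap B_r(w_0)$. Moreover $\|w_t-x^*\|\le3\rho_j^\alpha$ on $[H_j,H_{j+1}]$. If the times $H_j$ are bounded, the process reaches $x^*$ and is absorbed there. Otherwise, \eqref{steps} and the Borel--Cantelli lemma show that, almost surely on $E_\infty$, $H_{j+1}\le\rho_j^{-4}$ for all large $j$. Hence $\|w_t-x^*\|\le3t^{-\alpha/4}$ for all large $t$.
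\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
Choose $s\le\varepsilon/3$ with $B_{\max}(2s,\bar w)<\infty$. Apply Theorem \ref{thm:main} with $K=B_{2s}(\bar w)$, $\kappa=1/2$ and $r=s$. Choose $s'\in(0,s]$ such that $f\le\min\{\epsilon_0,s^{1/\gamma}\}$ on $B_{s'}(\bar w)$. Then there is $c_1>0$ such that, for small $\eta$ and from every point of this ball, the process stays in $K$ and $\cC$ occurs with probability at least $1-e^{-c_1/\eta}$.

Fix $t_0$ such that $\|y_t-\bar w\|\le s'/2$ for $t\ge t_0$. Let $S$ be the minimum of $t_0$ and the first time at which $\|w_t-y_t\|=s'/2$. Until time $S$ both paths lie in a fixed compact set, so Gronwall's inequality gives
\[
\sup_{t\le S}\|w_t-y_t\|\le C\sqrt\eta\,\sup_{t\le S}\Big\|\int_0^t\sigma(w_v)\,dB_v\Big\| .
\]
The quadratic variation of the integral is bounded independently of $\eta$. The exponential martingale inequality, applied to each coordinate, gives $\P(S<t_0)\le2De^{-c_2/\eta}$. If $S=t_0$, then $w_{t_0}\in B_{s'}(\bar w)$. The first assertion now follows from the Markov property at $t_0$.

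Under \eqref{chat}, we have $\frac d{dt}\sqrt{f(y_t)}\le-\frac12\sqrt{A_{\min}}\,\|\dot y_t\|$ while $y_t\in B_r(w_0)\setminus\cS$. As in \cite{C22}, the flow therefore has length at most $2\sqrt{f(w_0)/A_{\min}}<r$ and converges to a point of $\cS$. Take $\varepsilon$ smaller than the difference between $r$ and this length.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
Let $\pi(x)=\P_x(\cC)$, and let $(\mathcal F_t)$ be the Brownian filtration. The martingale $M_t=\P(\cC\mid\mathcal F_t)$ has a continuous version, and it converges to $\mathbf 1_{\cC}$. By the Markov property, almost surely $M_t=\pi(w_t)\mathbf 1_{\{t<T\}}$ for all rational $t$. Hence, almost surely outside $\cC$, $\pi(w_t)\to0$ as $t\uparrow T$ along the rationals. When $T<\infty$, this follows from the continuity of $M$ at $T$.

The paths are continuous, so every accumulation point is also one along rational times. Therefore, almost surely outside $\cC$, the path has no accumulation point near which $\pi$ is bounded away from zero.

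(a) By Theorem \ref{thm:main}, $\pi\ge1/2$ on an open set $N\supset\cS_\eta$.

(b) It suffices to show that $\pi$ is bounded away from zero near every $x\notin\cS$. Follow the segment from $x$ to a nearest point of $\cS$, and stop at a point of $N\setminus\cS$. The equation is uniformly elliptic in a neighborhood of the shortened segment. The support theorem \cite{SV72} gives $\P_x(T>1,\,w_1\in N)>0$. This probability is lower semicontinuous in $x$, since $N$ is open and solutions depend continuously, in probability, on the initial point. Finally, $\pi(x)\ge\frac12\P_x(T>1,\,w_1\in N)$.

(c) If $\|w_t\|\to\infty$, there is a rational $s<T$ after which the path avoids the ball in the hypothesis. For each rational $s$, the process $V(w_t)$, run from time $s$ until it enters that ball or explodes, is a nonnegative local supermartingale. It is therefore almost surely bounded. Since $V$ tends to infinity at infinity, escape has probability zero.
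\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nn}]
The function $(\beta(w,x)-\beta(w^*,x))^2$ is jointly analytic, and $\mathcal X$ is compact. So every $w$ has a complex neighborhood to which these functions of $w$ extend holomorphically, with a bound uniform in $x\in\mathcal X$. Hence $f$ and $\Sigma$ are analytic. The square root of a $C^2$ field of positive semidefinite matrices is locally Lipschitz \cite[Theorem 5.2.3]{SV}. Thus Assumptions \ref{a1} and \ref{a2} hold. Moreover,
\[
\Tr\Sigma(w)\le\E\|\nabla\ell(w,Z)\|^2=4\,\E\big[(\beta(w,X)-Y)^2\|\nabla_w\beta(w,X)\|^2\big]\le4\Gamma(w)f(w).
\]
Since $\Gamma$ is continuous, $B_{\max}$ is finite on every ball, and Corollary \ref{cor:flow} applies. If $\eta\Gamma(\bar w)<1$, there are $\kappa<1$ and a closed ball $K$ centered at $\bar w$ on which $\eta\Gamma\le\kappa$. Then \eqref{cond} and \eqref{cond2} hold on every ball contained in $K$. We may decrease $r$, and the result follows from Theorems \ref{thm:main} and \ref{thm:disc}.
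\end{proof}

\end{document}
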